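# Exotic Level Sets of Metrically Regular Functions on Riemannian Five-Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract** A strictly differentiable function with nonzero differential is metrically regular and has tangentially regular level sets. We show how much is lost when strict differentiability is weakened to Fréchet differentiability while metric regularity is retained. On complete Riemannian five-manifolds we construct three kinds of Fréchet differentiable functions whose differentials are bounded away from zero. The first is smooth off a curve, and none of its level sets admits a smooth structure. The second has only smooth level sets, and they realize every smooth structure of a given closed simply connected smooth four-manifold. The third is smooth except at one point, across which its level sets change diffeomorphism type. For proper functions on orientable manifolds, the last phenomenon occurs in no other dimension.

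**Keywords** Metric regularity · Strict differentiability · Liusternik theorem · Tangential regularity · Exotic smooth structures · Riemannian manifolds

## 1 Introduction

Liusternik's theorem describes the feasible set of an equality constraint to first order, and it is the usual route to multiplier rules. Its modern proof has two steps: strict differentiability with a surjective differential gives metric regularity, and metric regularity gives the tangent cones; see [1]. Hosseini and Pouryayevali [2] carried out both steps for real valued functions on complete finite dimensional Riemannian manifolds. They proved that, if $h$ is strictly differentiable at $x$ and $dh(x)\ne0$, then $h$ is weakly metrically regular at $x$, and its level set is tangentially regular there with contingent cone $\ker dh(x)$ [2, Theorem 2.2 and Corollary 2.1]. They also introduced a Palais–Smale condition based on the contingent derivative.

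Strict differentiability enters both steps. The natural improvement of the second step would keep metric regularity as a hypothesis and ask only for Fréchet differentiability. The formula for the contingent cone survives this change. Tangential regularity does not, as the function $y-x^2\sin(1/x)$ shows. However, the level sets of that function are straightened by a change of variables, so one may hope that the loss is always of this superficial kind.

Earlier work does not decide the matter. The inverse function theorem holds for everywhere differentiable maps [3], and so do versions of the implicit function theorem in which fixed minors are assumed not to vanish [4]. Buczolich [5] found a differentiable function on the plane with nonvanishing gradient and a branching level set, and Elekes [6] described the level sets of all such functions. Those two papers do not require the gradient to be bounded away from zero. For smooth functions, an exotic $\mathbb R^4$ can be the set of minimizers under the Polyak–Łojasiewicz inequality [7], but that set is still a smooth submanifold.

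In this paper we consider Fréchet differentiable functions with $\inf\|dh\|>0$ on complete Riemannian manifolds. They are globally metrically regular and satisfy the Palais–Smale condition of [2] at every level. In dimension five we obtain the following examples, which to our knowledge are the first of their kind.

- Strict differentiability fails at exactly one point of each level set, and each level set is homeomorphic to the nonsmoothable manifold $E_8\#E_8$. No homeomorphic copy of it in a five-manifold satisfies the conclusion of Liusternik's theorem at every point (Theorem 3.1).
- The conclusions of [2] quoted above hold at every point, and yet the level sets run through all smooth structures of a given closed simply connected smooth four-manifold (Theorem 3.2).
- The function is smooth except at a single point, and the level sets on its two sides are any prescribed pair of homeomorphic closed simply connected smooth four-manifolds (Theorem 3.3).

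It is classical that such four-dimensional phenomena disappear after multiplication by $\mathbb R$ [8]. The diffeomorphisms supplied by that theory come with no derivative estimates, so they do not give metric regularity near the exceptional set. Our main tool, Theorem 2.1, supplies the missing estimate: in dimension at least five, an approximation by diffeomorphisms can be made to respect a bound on the derivative along one vector field.

Section 2 fixes the notation and proves the approximation theorem. Section 3 contains the examples, together with a proof that the third one requires dimension five, for proper functions on orientable manifolds.

## 2 Metric Regularity and Approximation by Diffeomorphisms

Manifolds are finite dimensional and second countable, and have no boundary unless stated otherwise. Smooth means $C^\infty$. As in [2], $d_S$ is the distance to a closed set $S$, and $K_S(x)$ and $T_S(x)$ are its contingent and Clarke tangent cones. The set is tangentially regular at $x$ when these cones agree. A function $h$ on $M$ is weakly metrically regular at $x$ when $d_{h^{-1}(h(x))}(z)\le k|h(z)-h(x)|$ for some $k$ and all $z\in M$ near $x$.

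**Definition 2.1** A function $h$ on a Riemannian manifold is *uniformly regular*, with constant $c>0$, if it is Fréchet differentiable and $\|dh\|\ge c$ at every point.

The following consequence of Ekeland's principle is standard.

**Lemma 2.1** *Let $h$ be uniformly regular with constant $c$ on a connected complete Riemannian manifold $M$. Then*
$$d_{h^{-1}(a)}(z)\le |h(z)-a|/c\qquad(z\in M,\ a\in\mathbb R).\tag{1}$$
*Moreover, $K_{h^{-1}(h(x))}(x)=\ker dh(x)$ for all $x$, and $h$ satisfies the Palais–Smale condition of* [2, Definition 3.1] *on $M$ at every level.*

*Proof* Let $0<c'<c$. Ekeland's principle gives a point $y$ with $c'd(y,z)\le|h(z)-a|$ which minimizes $|h-a|+c'd(\cdot,y)$. If $h(y)\neq a$, then $\|dh(y)\|\le c'$, which is impossible. This proves (1).

For $v\in\ker dh(x)$, (1) shows that $\exp_x(\sigma v)$ is within $o(\sigma)$ of the level set through $x$. Hence $v$ lies in its contingent cone. The reverse inclusion is [2, Lemma 2.1]. Finally, the contingent derivative of $h$ equals $dh$, so there are no Palais–Smale sequences. □

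We now turn to the approximation theorem, beginning in Euclidean space. A *box* is a set $B=U\times I$, where $U\subset\mathbb R^n$ is bounded and open and $I$ is a bounded open interval. Its points are written $(x,t)$. For a smooth map $G$ on $B$, put
$$\operatorname{Var}G:=\sup_{x\in U}\int_I|\partial_tG(x,t)|\,dt.$$
If $G$ has compact support, then $|G|\le\operatorname{Var}G$.

Given $\eta>0$, a *cube* is a closed cell of the lattice $\eta\mathbb Z^n$. A segment in $\mathbb R^n\times\{t\}$ is *admissible* if it lies over a single cube and is parallel to a nonzero vector $v\in\{0,1\}^n$.

The next lemma bends the vertical lines so that each one follows lattice lines, apart from a bounded number of quick horizontal jumps.

**Lemma 2.2** *Let $E\in C_c^\infty(B)$, extended by zero, vanish on $\eta\mathbb Z^n\times\mathbb R$. Suppose that every cube meeting the projection of $\operatorname{supp}E$ lies in $U$, and that the total variation of $E$ along each admissible segment is at most $\beta>0$. Then there is a diffeomorphism $\Lambda(x,t)=(\Lambda_t(x),t)$ of $B$, equal to the identity off a compact set, with*
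$$\operatorname{Var}(\Lambda-\mathrm{id})\le2n\eta,\qquad \operatorname{Var}(E\circ\Lambda)\le4n\beta.$$

*Proof* Let $0<r<\eta/2$. Choose a smooth $\nu:\mathbb R\to[0,1]$ which vanishes exactly on $\eta\mathbb Z$ and equals $1$ at distance at least $r$ from $\eta\mathbb Z$. Choose $\zeta\in C_c^\infty(U,[0,1])$ equal to $1$ on the cubes mentioned in the statement. Let $\varphi_\sigma$ be the flow of $\zeta(x)\sum_k\nu(x_k)\partial_k$. It preserves every cube, and each coordinate is nondecreasing along it.

Take $b\in C_c^\infty(I)$ which is positive on the projection of $\operatorname{supp}E$ and which, on its support, first increases strictly and then decreases strictly. For $\lambda>0$, set $\Lambda_t:=\varphi_{\lambda b(t)}$. The first estimate follows at once.

For the second, we may assume that $x$ lies in one of the above cubes, since otherwise $E(\Lambda(x,\cdot))=0$. Put $\gamma(\sigma):=\varphi_\sigma(x)$ and
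$$J_k:=\{\sigma:\operatorname{dist}(\gamma_k(\sigma),\eta\mathbb Z)\ge r\},\qquad v(\sigma):=(1_{J_1}(\sigma),\dots,1_{J_n}(\sigma)).$$
Each $J_k$ is empty or an interval of length at most $\eta$, and $\int|\gamma'-v|\,d\sigma\le2nr$.

The union of the $J_k$ splits into at most $2n-1$ intervals $J$, of length at most $\eta$, on which $v$ is constant. On each of them, $\gamma$ stays within $\sqrt n\,r$ of a segment in the cube traversed with velocity $v$. Outside these intervals, $\gamma$ is within $\sqrt n\,r$ of a lattice point, over which $\partial_tE$ vanishes.

Consider one of the two intervals on which $b$ is strictly monotone. The inverse of $b$ there is uniformly continuous. Hence $\lambda b(t)$ stays in a given $J$ for a time at most $\tau$, where $\tau\to0$ as $\lambda\to\infty$, uniformly in $x$. We have
$$\frac{d}{dt}E(\Lambda(x,t))=\partial_tE+\lambda b'(t)\,d_xE(\gamma').$$
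The absolute value of the first term has integral $O(r+\tau)$. In the second term, substitute $\sigma=\lambda b(t)$ and replace $\gamma'$ by $v$. Then, on each $J$, replace $\gamma$ by the corresponding segment and freeze $t$. These changes cost $O(r+\tau)$, and what remains is at most $(2n-1)\beta$.

The implied constants do not depend on $x$, $r$ or $\lambda$. Adding the contributions of the two intervals, we obtain $\operatorname{Var}(E\circ\Lambda)\le(4n-2)\beta+O(r+\tau)$. It remains to take $r$ small and $\lambda$ large. □

**Lemma 2.3** *Let $n\ge4$, let $p:B\to\mathbb R^n$ be smooth, and let $B_1$ be a box with $\overline B_1\subset B$. Put $\Gamma:=\overline B_1\cap(\eta\mathbb Z^n\times\mathbb R)$. After adding to $p$ a polynomial map of fixed degree with arbitrarily small coefficients, the following hold.*

(a) *The restriction $p|_\Gamma$ is an injective immersion.*

(b) *If $z\in\overline B_1$, $z'\in\Gamma$ and $p(z)=p(z')$, then $\partial_vp(z)\notin\mathbb R\,\partial_tp(z')$ for all nonzero $v\in\{0,1\}^n$.*

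(c) *Every admissible segment in $\overline B_1$ contains at most four points of $p^{-1}(p(\Gamma))$.*

*Proof* An admissible segment contains at most two points of $\Gamma$. It is therefore enough to exclude the following systems for each of the finitely many $v$. Primed points lie in $\Gamma$, and $\mu$ is real.

| System | Unknowns | Equations |
|---|---|---|
| $p(z')=p(z'')$, $z'\ne z''$ | $2$ | $n$ |
| $\partial_tp(z')=0$ | $1$ | $n$ |
| $\partial_vp(z')=\mu\,\partial_tp(z')$ | $2$ | $n$ |
| $p(z)=p(z')$, $\partial_vp(z)=\mu\,\partial_tp(z')$, $z\ne z'$ | $n+3$ | $2n$ |
| $p(z_i)=p(z_i')$ for three distinct $z_i\notin\Gamma$ on a line of direction $v$ | $n+6$ | $3n$ |

Polynomials of a sufficiently large degree realize arbitrary values and first derivatives at any six distinct points. Thus, for fixed unknowns, the equations in each row are independent affine conditions on the coefficients. Since $n\ge4$, each row has more equations than unknowns. The coefficients for which it has a solution therefore lie in the projection of a manifold of smaller dimension than the coefficient space, and so they form a null set. □

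The next lemma upgrades closeness in the uniform norm to closeness in total variation along every vertical line. It is essential that the constant does not depend on the derivatives of $\Psi$ or $f$. The shear in the proof is in the spirit of Klee's trick for extending homeomorphisms [9].

**Lemma 2.4** *For $m=n+1\ge5$ there is a constant $C_m$ with the following property. Let $\Psi$ be a diffeomorphism of a box $B$ onto an open set $\Omega\subset\mathbb R^m$. Let $\delta>0$ and $f\in C_c^\infty(B,\mathbb R^m)$ satisfy*
$$|f|\le\delta,\qquad \operatorname{dist}\big(\Psi(\operatorname{supp}f),\mathbb R^m\setminus\Omega\big)>C_m\delta.$$
*Then there is a diffeomorphism $\Psi':B\to\Omega$, equal to $\Psi$ off a compact set, with*
$$\operatorname{Var}(\Psi'-\Psi-f)\le C_m\delta.$$

*Proof* We treat a perturbation $fe$, where $f$ is scalar and $e$ is a coordinate vector. We assume only that the distance exceeds $4\delta$, and we obtain the bound $50n\delta$. Such a step moves $\Psi$ by at most $(50n+1)\delta$. Applying it to the $m$ components in turn proves the lemma with $C_m=m(50n+1)+4$.

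*Step 1: Preparation.* Choose $\chi\in C_c^\infty(\Omega,[0,1])$, equal to $1$ near $\Psi(\operatorname{supp}f)$, with $|\nabla\chi|\le1/(2\delta)$. Choose a box $B_1=U_1\times I_1$ containing $\Psi^{-1}(\operatorname{supp}\chi)$, with $\overline B_1\subset B$. Put $q:=\Psi+fe$. Take $\eta$ so small that the following hold, with room to spare.

- Every cube meeting the projection of $\Psi^{-1}(\operatorname{supp}\chi)$ lies in $U_1$.
- Along admissible segments, $f$ has variation at most $\delta$, and $\chi\circ\Psi$ has variation at most $1$.
- We have $\operatorname{Var}(q\circ\Lambda-q)\le\delta$ for every compactly supported diffeomorphism $\Lambda$ of $B_1$ which preserves $t$ and satisfies $\operatorname{Var}(\Lambda-\mathrm{id})\le2n\eta$.

The last requirement can be met because
$$\partial_t(q\circ\Lambda-q)=(\partial_tq)\circ\Lambda-\partial_tq+\big((d_xq)\circ\Lambda\big)\,\partial_t\Lambda_t.$$
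The variation is thus $O(\eta)$, with a constant controlled by $|I|$ and the $C^2$ norm of $q$ on $\overline B_1$.

Let $\pi:\mathbb R^m\to e^\perp\cong\mathbb R^n$ be the orthogonal projection, and put $p:=\pi\circ\Psi$. Add to $\Psi$ a polynomial from Lemma 2.3, multiplied by a fixed cutoff in $C_c^\infty(B)$ equal to $1$ near $\overline B_1$. For small coefficients, the result is a diffeomorphism onto $\Omega$, the preceding requirements persist, and the change has variation at most $\delta$. We keep the names $\Psi$, $p$ and $q$, so that (a)–(c) now hold.

*Step 2: Moving the lattice lines.* By (a), $p(\Gamma)$ is a finite disjoint union of embedded arcs. The function $f\circ(p|_\Gamma)^{-1}$ vanishes near their ends. Put $D:=\operatorname{dist}(\cdot,p(\Gamma))^2$. Using tubular neighborhoods, extend this function to $\tilde f\in C_c^\infty(\mathbb R^n)$ so that $|\tilde f|\le\delta$, the support of $\tilde f$ misses the ends, and $D$ is smooth near that support.

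Fix a smooth nonincreasing $\psi:[0,\infty)\to[0,1]$ with $\psi(0)=1$ and $\psi=0$ on $[1,\infty)$. For $\rho>0$, define
$$F:=\tilde f\,\psi(D/\rho^2),\qquad \Theta(y):=y+\chi(y)F(\pi y)\,e.$$
The map $\Theta$ preserves each line parallel to $e$ and has derivative at least $1/2$ along it. It is thus a diffeomorphism supported in $\Omega$. Moreover,
$$\Theta\circ\Psi=q+Ee,\qquad E:=(\chi\circ\Psi)(F\circ p)-f.$$
The function $E$ is supported in $\Psi^{-1}(\operatorname{supp}\chi)$. It vanishes on $\Gamma$, because $F\circ p=f$ there and $\chi\circ\Psi=1$ on $\operatorname{supp}f$.

*Step 3: Horizontal variation.* We claim that, for small $\rho$, the variation of $F\circ p$ along every admissible segment in $\overline B_1$ is at most $9\delta$. These segments, degenerate ones included, form a compact family. It therefore suffices to prove the claim for segments close to a given one and having the same direction $v$.

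By (c), $D\circ p$ has at most four zeros on the given segment. If a zero $z$ satisfies $p(z)\notin\operatorname{supp}\tilde f$, then $F\circ p$ vanishes on a ball about $z$. Otherwise, $\partial_v^2(D\circ p)(z)$ is twice the squared norm of the component of $\partial_vp(z)$ normal to $p(\Gamma)$. This is positive by (b). In that case choose a ball about $z$ on which $\partial_v^2(D\circ p)>0$, and in which $\tilde f\circ p$ has variation at most $\delta/4$ along any segment.

Along a segment of direction $v$ in this ball, $D\circ p$ is convex. Hence $\psi(D\circ p/\rho^2)$ has variation at most $2$, and $F\circ p$ has variation at most $2\delta+\delta/4$. Outside the chosen balls, $D\circ p$ has a positive lower bound on all nearby segments, so $F\circ p$ vanishes there for small $\rho$. This proves the claim.

*Step 4: Conclusion.* By Steps 1 and 3, $E$ has variation at most $11\delta$ along admissible segments. Apply Lemma 2.2 on $B_1$ and put $\Psi':=\Theta\circ\Psi\circ\Lambda$. Then
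$$\operatorname{Var}(\Psi'-q)\le\operatorname{Var}(E\circ\Lambda)+\operatorname{Var}(q\circ\Lambda-q)\le44n\delta+\delta.$$
Together with the perturbation in Step 1, this is at most $50n\delta$. □

A homeomorphism $Q:P\to M$ is a *fine limit* of a class of maps if, for every positive continuous function $\epsilon$ on $P$, some member $\Psi$ of the class satisfies $d(\Psi,Q)<\epsilon$ pointwise. Here $d$ is any metric inducing the topology of $M$. This is convergence in the Whitney $C^0$ topology, in which composition and inversion of homeomorphisms are continuous. We write $VQ$ for the derivative of $Q$ along the trajectories of a vector field $V$.

**Theorem 2.1** *Let $P$ be a smooth manifold of dimension $m\ge5$, carrying a smooth function $t$ and a smooth vector field $V$ with $Vt=1$. Let $Q$ be a homeomorphism of $P$ onto a Riemannian manifold $M$ which is a fine limit of diffeomorphisms. Let $A\subset P$ be closed and let $0<\kappa<\kappa'$. Suppose that, on a neighborhood of $A$, the derivative $VQ$ exists, is continuous and satisfies $\|VQ\|\le\kappa$. Then $Q$ is a fine limit of diffeomorphisms $\Psi$ with $\|V\Psi\|\le\kappa'$ on $A$.*

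*Proof* After scaling the metric, $\kappa=1$ and $\kappa'=1/(1-\theta)$ with $0<\theta<1$. Let $O$ be an open neighborhood of $A$ as in the statement, and let $A'\subset O$ be a closed neighborhood of $A$. The vector field $Y:=(VQ)\circ Q^{-1}$ is continuous on $Q(O)$, and $\|Y\|\le1$.

*Step 1: A cover.* We use boxes $B\subset P$ which are relatively compact in charts where $V=\partial_t$. We require that $\overline B\subset O$ and that $Q(\overline B)$ lies in a chart of $M$.

Fix a proper continuous function $\varrho:P\to[0,\infty)$. For each integer $j\ge0$, choose finitely many boxes
$$B_\alpha=U_\alpha\times I_\alpha\subset\{j-\tfrac13<\varrho<j+\tfrac43\}$$
and functions $\omega_\alpha\in C_c^\infty(B_\alpha,[0,1])$, such that the sets $\{\omega_\alpha=1\}$ cover $A'\cap\{j\le\varrho\le j+1\}$.

Start from a diffeomorphism $\Psi_0$ close to $Q$ and modify it once in each box. First treat the boxes belonging to even $j$, and then those belonging to odd $j$. Boxes with the same $j$ are treated successively. Boxes with different $j$ of the same parity are disjoint, so their modifications do not interfere.

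*Step 2: One modification.* Drop the index $\alpha$ and work in the two charts. Suppose that the current diffeomorphism $\Psi$ satisfies $|\Psi-Q|\le\delta$ on $\overline B$. By mollification, choose a smooth $\tilde Q$ with $|\tilde Q-Q|\le\delta$ and $|\partial_t\tilde Q-\partial_tQ|\le\delta$ on $B$. Put $f:=\omega(\tilde Q-\Psi)$, so that $|f|\le2\delta$.

The distance from $\Psi(\operatorname{supp}\omega)$ to $\Psi(\partial B)$ is at least $\operatorname{dist}(Q(\operatorname{supp}\omega),Q(\partial B))-2\delta$. Hence Lemma 2.4 applies for small $\delta$. It gives a diffeomorphism $\Psi':P\to M$, equal to $\Psi$ off a compact subset of $B$, with
$$|\Psi'-Q|\le(2C_m+3)\delta\quad\text{on }B.\tag{2}$$
A direct computation gives
$$\partial_t\Psi'-Y(\Psi')=(1-\omega)\big(\partial_t\Psi-Y(\Psi)\big)+R,\tag{3}$$
where
$$R=\partial_t(\Psi'-\Psi-f)+(\partial_t\omega)(\tilde Q-\Psi)+\omega\big(\partial_t\tilde Q-Y(\Psi)\big)+Y(\Psi)-Y(\Psi').$$
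The map $R$ is continuous and compactly supported in $B$. Recall that $\partial_tQ=Y(Q)$ and that $Y$ is uniformly continuous near $Q(\overline B)$. Together with Lemma 2.4, this shows that $\sup_x\int|R|\,dt$ tends to zero with $\delta$, uniformly in $\Psi$.

*Step 3: All modifications.* Let $\Psi_1$ be the final diffeomorphism. At each point of $A'$, one of the factors $1-\omega_\alpha$ vanishes. Iterating (3), and comparing the chart norms with the Riemannian norm, we obtain
$$\|V\Psi_1-Y(\Psi_1)\|\le\sum_\alpha c_\alpha|R_\alpha|\quad\text{on }A'.$$
Each constant $c_\alpha$ depends only on the charts of the finitely many boxes meeting $B_\alpha$.

By (2), the distance to $Q$ on a box, at any stage, is at most a fixed multiple of the largest initial distance on the boxes whose index $j$ differs from its own by at most two. Hence, by choosing $\Psi_0$, we can make $\Psi_1$ arbitrarily close to $Q$ in the fine sense. At the same time, we can impose an arbitrary positive bound on $\sup_x\int|R_\alpha|\,dt$ for each $\alpha$.

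We may therefore choose $w_\alpha\in C_c^\infty(B_\alpha)$ with $w_\alpha\ge c_\alpha|R_\alpha|$, such that each function $m_\alpha(x):=\int w_\alpha(x,t)\,dt$ is as small as we prescribe. With $w:=\sum_\alpha w_\alpha$, we have $\|V\Psi_1\|\le1+w$ on $A'$.

*Step 4: Change of time.* Fix in advance functions $b_\alpha\in C_c^\infty(I_\alpha)$ of integral one, and set
$$u_\alpha(x,t):=\int_{\inf I_\alpha}^t\big(w_\alpha(x,\sigma)-m_\alpha(x)b_\alpha(\sigma)\big)\,d\sigma,\qquad u:=\sum_\alpha u_\alpha.$$
Each $u_\alpha$ has compact support in $B_\alpha$. When the $m_\alpha$ are small enough, $Vu\ge w-\theta$, and $|u|$ is below any prescribed positive continuous function.

Let $H(z)$ be the point reached from $z$ by following $V$ for time $u(z)$. Since $1+Vu>0$, the map $H$ is a local diffeomorphism. It preserves each trajectory, and $t\circ H=t+u$ increases strictly along trajectories, so $H$ is injective. Being finely close to the identity, it is proper and preserves components. Hence it is a diffeomorphism, and we may also assume that $H^{-1}(A)\subset A'$.

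Now $\Psi:=\Psi_1\circ H^{-1}$ is finely close to $Q$. For $z\in A'$,
$$\|V\Psi(H(z))\|=\frac{\|V\Psi_1(z)\|}{1+Vu(z)}\le\frac{1+w(z)}{1-\theta+w(z)}\le\frac1{1-\theta}.\qquad\square$$

We shall use the following results of Kirby and Siebenmann. They follow from the classification of smoothings [8, Essay IV], the theorem that concordance implies arbitrarily small isotopy [8, Essay I, Theorem 4.1], and the fact that $\pi_3=\mathbb Z_2$ is the only nonzero homotopy group of $\mathrm{TOP}/\mathrm O$ below degree seven.

**Theorem 2.2** [8] *Let $M$ be a topological five-manifold.*

(i) *If $M$ is smooth and $H^3(M;\mathbb Z_2)=0$, then every homeomorphism from a smooth manifold onto $M$ is a fine limit of diffeomorphisms.*

(ii) *The germ of a smooth structure along a closed set $C\subset M$ extends to $M$ if and only if a class in $\check H^4(M,C;\mathbb Z_2)$ vanishes. The image of this class in $H^4(M;\mathbb Z_2)$ is the Kirby–Siebenmann invariant $\operatorname{ks}(M)$, which is unchanged by multiplication with $\mathbb R$.*

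**Corollary 2.1** *Let $M$ be a connected Riemannian five-manifold, and let $Z\subset M$ be nonempty and closed, with $H^3(M\setminus Z;\mathbb Z_2)=0$. Let $s:M\to\mathbb R$ be continuous, and Fréchet differentiable at the points of $Z$. Let $P,t,V,A,\kappa,\kappa'$ be as in Theorem 2.1. Suppose that $Q:P\to M\setminus Z$ is a homeomorphism with $s\circ Q=t$, and that near $A$ the derivative $VQ$ exists, is continuous and has norm at most $\kappa$.*

*Then, for every $\varepsilon>0$, there is a homeomorphism $\Phi$ of $M$, fixing $Z$ pointwise, such that $h:=s\circ\Phi$ has the following properties.*

(i) *We have $d(\Phi,\mathrm{id})\le\varepsilon$ and $|h-s|\le\varepsilon$.*

(ii) *At every point of $Z$, $h$ is Fréchet differentiable and $dh=ds$.*

(iii) *The map $\Psi:=\Phi^{-1}\circ Q$ is a diffeomorphism onto $M\setminus Z$, with $h\circ\Psi=t$ and $\|V\Psi\|\le\kappa'$ on $A$. In particular, $h$ is smooth off $Z$, and $\|dh\|\ge1/\kappa'$ on $\Psi(A)$.*

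*Proof* By Theorem 2.2(i), Theorem 2.1 applies to $Q$. Take $\Psi$ from it, so close to $Q$ that $\Phi:=Q\circ\Psi^{-1}$ satisfies
$$d(\Phi(y),y)\le\min\{\varepsilon,d_Z(y)/2\},\qquad |s(\Phi(y))-s(y)|\le\min\{\varepsilon,d_Z(y)^2\}$$
on $M\setminus Z$. By the first inequality, $\Phi$ and its inverse extend continuously by the identity on $Z$. Property (i) is then clear, and the second inequality gives (ii). Property (iii) follows from $dh(V\Psi)=Vt=1$. □

## 3 Exotic Level Sets

In this section, $s$ denotes the second coordinate of a product $X\times\mathbb R$. If $X$ is a closed simply connected four-manifold, then $H^3(X;\mathbb Z_2)=0$ by Poincaré duality. The third cohomology group also vanishes for $X$ minus a point and for $X\times\mathbb R$ minus a point.

We first show that the loss of tangential regularity can be forced by the topology of the level set.

**Theorem 3.1** *Let $X$ be a closed simply connected topological four-manifold with $\operatorname{ks}(X)=0$. There are a complete Riemannian manifold $M$ homeomorphic to $X\times\mathbb R$, a properly embedded smooth line $Z\subset M$, and a proper uniformly regular function $h:M\to\mathbb R$ which is smooth off $Z$, such that every level set is homeomorphic to $X$ and meets $Z$ exactly once.*

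*If $X$ admits no smooth structure, then moreover:*

(i) *no level set of $h$ is tangentially regular at its point on $Z$;*

(ii) *no subset $S$ of a Riemannian five-manifold which is homeomorphic to $X$ has the property that $T_S(x)=K_S(x)$ is a hyperplane for every $x\in S$.*

*Proof* Choose a topological chart $y$ from an open subset of $X$ onto $\mathbb R^4$, with center $x_0$. The set $C:=\{|y|\le3\}\times\mathbb R$ is contractible, so the map $H^4(X\times\mathbb R,C;\mathbb Z_2)\to H^4(X\times\mathbb R;\mathbb Z_2)$ is injective. By Theorem 2.2(ii), $M:=X\times\mathbb R$ has a smooth structure in which $(y,s)$ is a smooth chart near $C$. Give $M$ a provisional metric which is Euclidean on $C$, and put $Z:=\{x_0\}\times\mathbb R$.

Every connected noncompact four-manifold is smoothable, by a theorem of Quinn [10]; see also [11, Theorem 8.1]. Choose a smooth structure on $X\setminus\{x_0\}$. Let $P:=(X\setminus\{x_0\})\times\mathbb R$ carry the product smooth structure, with second coordinate $t$ and $V=\partial_t$.

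Apply Corollary 2.1 to the identity map $Q:P\to M\setminus Z$, with
$$A=\{0<|y|\le2\}\times\mathbb R,\qquad\kappa=1,\qquad\kappa'=2,\qquad\varepsilon=\tfrac12.$$
The resulting function $h=s\circ\Phi$ is proper, Fréchet differentiable, and smooth off $Z$. Its level sets $\Phi^{-1}(X\times\{a\})$ are as stated. The smooth vector field $W:=(V\Psi)\circ\Psi^{-1}$ on $M\setminus Z$ satisfies $Wh=1$. It has Euclidean norm at most $2$ on $\{0<|y|\le1\}\times\mathbb R$, because $\Phi$ maps that set into $A$.

We now choose the final metric. Let $g_1$ be a metric on $M\setminus Z$ in which $W$ has unit length. Let $\xi(y)\in[0,1]$ be a smooth cutoff, equal to $1$ near $0$ and supported in $\{|y|<1\}$. Define
$$u:=\xi s+(1-\xi)h,\qquad g:=\xi g_{\mathrm{Eucl}}+(1-\xi)g_1+du^2.$$
The function $u$ is smooth, proper and $1$-Lipschitz for $g$, so $g$ is complete. Since
$$Wu=\xi\,Ws+1-\xi+(s-h)\,W\xi$$
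is bounded, so is $\|W\|_g$. Thus $\|dh\|_g$ has a positive lower bound off $Z$. On $Z$ it equals $\|ds\|_g=1/\sqrt2$. Hence $h$ is uniformly regular.

To prove (ii), suppose that such a set $S$ exists. In a chart, $T_S(x)=\liminf_{S\ni z\to x}K_S(z)$ by [1, Theorem 6.26]. The hyperplanes $K_S(x)$ therefore vary continuously. Ghomi and Howard proved that a locally closed set whose contingent cones are continuously varying hyperplanes is a union of $C^1$ hypersurfaces [12, Theorem 1.1]. By invariance of domain, each of these is open in $S$. So $S$ is a $C^1$ manifold and admits a smooth structure, a contradiction.

Finally, a level set of $h$ is a smooth hypersurface away from $Z$. Its contingent cone at the remaining point is a hyperplane by Lemma 2.1. Hence (i) follows from (ii). □

*Example 3.1* Freedman's manifold $E_8\#E_8$ [13] is closed and simply connected. Its Kirby–Siebenmann invariant vanishes, since this invariant is additive modulo two. It has no smooth structure by Donaldson's theorem [14], so all of Theorem 3.1 applies.

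The exceptional set in this example cannot be reduced. If $h$ were strictly differentiable at every point of some level set, then [2, Corollary 2.1] would contradict (ii).

The level sets of a proper $C^1$ function without critical points are mutually diffeomorphic, as one sees by following a transversal flow. The next theorem shows that this cannot be recovered from metric regularity, tangential regularity and the Palais–Smale condition together.

**Theorem 3.2** *Let $X$ be a connected complete Riemannian four-manifold with $H^3(X;\mathbb Z_2)=0$. Let $X_j$, $j\in\mathbb Z$, be smooth manifolds homeomorphic to $X$, and let $0<\varepsilon<1$. On the Riemannian product $X\times\mathbb R$ there is a uniformly regular function $h$, with constant $1-\varepsilon$, such that:*

(i) *$|h-s|\le\varepsilon$, and $h$ is smooth off $X\times\mathbb Z$;*

(ii) *$h^{-1}(j)=X\times\{j\}$ for every $j\in\mathbb Z$;*

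(iii) *for $j<a<j+1$, the set $h^{-1}(a)$ is a smooth hypersurface diffeomorphic to $X_j$.*

*In particular, at every point $h$ is weakly metrically regular, and its level set is tangentially regular with contingent cone $\ker dh$.*

*Proof* Choose homeomorphisms $\phi_j:X_j\to X$ and put
$$Z:=X\times\mathbb Z,\qquad P:=\bigsqcup_{j}X_j\times(j,j+1),\qquad Q(x,t):=(\phi_j(x),t).$$
For $V=\partial_t$ we have $VQ=\partial_s$. Apply Corollary 2.1 with $A=P$, $\kappa=1$ and $\kappa'=1/(1-\varepsilon)$. It gives $\|dh\|\ge1-\varepsilon$ off $Z$, and $dh=ds$ on $Z$. Since $h\circ\Psi=t$ and $h=s$ on $Z$, the level sets are $X\times\{j\}$ and $\Psi(X_j\times\{a\})$. They are all smooth, so the last assertion follows from Lemma 2.1. □

*Example 3.2* There are only countably many closed smooth manifolds up to diffeomorphism. Hence, for closed simply connected $X$, a single proper function realizes every smooth structure of $X$ among its level sets. For the K3 surface there are infinitely many such structures [15].

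For $X=\mathbb R^4$, we obtain a uniformly regular function on Euclidean $\mathbb R^5$ whose level sets are hyperplanes at integer values and exotic copies of $\mathbb R^4$ at all other values.

The change of smooth structure can also be concentrated at one point.

**Theorem 3.3** *Let $X_-$ and $X_+$ be homeomorphic closed simply connected smooth four-manifolds. Give $X:=X_-$ any Riemannian metric, and let $0<\varepsilon<1$. On the Riemannian product $X\times\mathbb R$ there is a uniformly regular function $h$, with constant $1-\varepsilon$, such that:*

(i) *$|h-s|\le\varepsilon$, and $h$ is smooth off one point $z_0\in h^{-1}(0)$;*

(ii) *$h^{-1}(a)$ is diffeomorphic to $X_-$ for $a<0$, and to $X_+$ for $a>0$.*

*Proof* The manifolds $X_\pm$ are smoothly h-cobordant by Wall's theorem [16]. We use the following consequence of the work of Casson and Freedman [15, Theorem 9.3.1]. There are open sets $R_\pm\subset X_\pm$ homeomorphic to $\mathbb R^4$, compact sets $C_\pm\subset R_\pm$, and a diffeomorphism $\phi:X_-\setminus C_-\to X_+\setminus C_+$ which carries $R_-\setminus C_-$ onto $R_+\setminus C_+$.

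In topological coordinates on $R_-$, take a closed round ball $D$ containing $C_-$ in its interior. The set $X_+\setminus\phi(X_-\setminus D)$ is a compact region in $R_+$, bounded by the bicollared sphere $\phi(\partial D)$. By the generalized Schoenflies theorem [17], it is a ball. Coning therefore extends $\phi$ from the complement of $\operatorname{int}D$ to a homeomorphism $X_-\to X_+$.

Thus $X$ carries two smooth structures, diffeomorphic to $X_-$ and $X_+$, which agree off $D$. Let $y$ be a chart of the original smooth manifold $X$, onto $\mathbb R^4$ and centered at the center $x_0$ of $D$. A radial homeomorphism with compact support in $R_-$ moves $D$ into $D_1:=\{|y|\le1\}$. Transporting both structures by it, we obtain smooth structures $\mathcal S_\pm$ on $X$ which are diffeomorphic to $X_\pm$ and agree off $D_1$.

Let $P:=(X\times\mathbb R)\setminus(D_1\times\{0\})$, with second coordinate $t$. Give it the product structure from $\mathcal S_\pm$ on $\{\pm t>0\}$, and the common product structure on $(X\setminus D_1)\times\mathbb R$. These structures are compatible, and $t$ and $V=\partial_t$ are smooth.

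Choose a smooth nondecreasing $\alpha:[0,\infty)\to[0,1]$ which vanishes exactly on $[0,1]$ and equals $1$ on $[2,\infty)$. For $0<\theta<1$, define $k_t:X\to X$ by
$$k_t(y):=\Big(\alpha(|y|)+\frac{\theta t^2}{1+t^2}\big(1-\alpha(|y|)\big)\Big)y$$
in the chart, and by the identity elsewhere. For $t\ne0$ this is a bijection, while $k_0$ maps $X\setminus D_1$ bijectively onto $X\setminus\{x_0\}$.

Put $z_0:=(x_0,0)$. By invariance of domain, $Q(x,t):=(k_t(x),t)$ is a homeomorphism of $P$ onto $(X\times\mathbb R)\setminus\{z_0\}$. Its derivative $VQ$ is continuous, and $\sup\|VQ\|<1/(1-\varepsilon)$ for small $\theta$. Apply Corollary 2.1 with $Z=\{z_0\}$, $A=P$ and $\kappa'=1/(1-\varepsilon)$. This gives uniform regularity and (i). For $\pm a>0$, the map $\Psi$ carries $(X,\mathcal S_\pm)\times\{a\}$ diffeomorphically onto $h^{-1}(a)$, which proves (ii). □

*Remark 3.1* If this function were strictly differentiable at $z_0$, it would be of class $C^1$, and $X_-$ would be diffeomorphic to $X_+$. For an exotic pair, strict differentiability therefore fails at exactly one point of the manifold.

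We next show that the dimension in Theorem 3.3 is forced. A related vanishing of Whitehead torsion, for smooth functions with one critical point, appears in [18].

**Theorem 3.4** *Let $M$ be an orientable Riemannian manifold with $\dim M\ne5$. Let $h:M\to\mathbb R$ be proper, uniformly regular, and smooth off $h^{-1}(0)$. Then $h^{-1}(-1)$ and $h^{-1}(1)$ are diffeomorphic.*

*Proof* Put $W:=h^{-1}([-1,1])$, $X_\pm:=h^{-1}(\pm1)$ and $S:=h^{-1}(0)$, and let $c$ be the regularity constant. Off $S$, the field $\nabla h/\|\nabla h\|^2$ is smooth and has norm at most $1/c$. Following its trajectories towards $S$ therefore defines a continuous retraction $r:W\to S$, with $d(r(z),z)\le|h(z)|/c$.

Every point of $S$ is a limit of points where $h$ has either prescribed sign. By compactness, the restrictions $r_\pm:X_\pm\to S$ are onto. Each fiber $r^{-1}(x)$ is a union of two cones with vertex $x$, and so it is contractible.

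Fix $x\in S$. For small $\rho>0$, Fréchet differentiability at $x$ shows that the contractible set
$$C_\rho:=\exp_x\{v:\|v\|\le\rho/c,\ dh(x)v\ge\rho/2\}$$
lies in $\{0<h<1\}$ and contains $r^{-1}(x)\cap h^{-1}(\rho)$. Project a contraction of $C_\rho$ to $X_+$ along the trajectories. This contracts $r_+^{-1}(x)$ inside the preimage under $r_+$ of a ball about $x$ of radius $O(\rho)$. Thus $r_+^{-1}(x)$ is contractible in each of its neighborhoods. The same holds for $r_-$, so $r$, $r_+$ and $r_-$ are cell-like maps.

A finite dimensional cell-like image of a compact manifold is an absolute neighborhood retract [19]. Cell-like maps between compact absolute neighborhood retracts are simple homotopy equivalences [20]. It follows that both inclusions $X_\pm\subset W$ are simple homotopy equivalences.

If $\dim M\ge6$, the s-cobordism theorem completes the proof. If $\dim M\le4$, we use the fact that h-cobordant closed orientable manifolds of dimension at most three are diffeomorphic. In dimension three this is due to Turaev and Perelman; see [21, Sect. 6]. □

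Uniform regularity in Theorem 3.4 cannot be replaced by a nonvanishing differential together with weak metric regularity at every point.

*Example 3.3* Milnor's manifolds $X=L(7,1)\times S^4$ and $X'=L(7,2)\times S^4$ are h-cobordant but not diffeomorphic [22]. Multiplication by a circle annihilates Whitehead torsion, so $X\times S^1$ is diffeomorphic to $X'\times S^1$. Passing to the infinite cyclic covers, we obtain a smooth submersion $g:X\times\mathbb R\to\mathbb R$ with $g(x,s+1)=g(x,s)+1$, whose level sets are diffeomorphic to $X'$.

Let $\psi(s):=s-1/s$ on $(0,\infty)$, and put
$$h(x,s):=s\quad(s\le0),\qquad h(x,s):=\psi^{-1}\big(g(x,\psi(s))\big)\quad(s>0).$$
Since $g-s$ is bounded, $h$ is proper and $h=s+O(s^2)$ near $X\times\{0\}$. Hence $h$ is Fréchet differentiable with nonzero differential, and weakly metrically regular, at the points of that level set. Elsewhere it is a smooth submersion. Its level sets are diffeomorphic to $X$ for $a\le0$ and to $X'$ for $a>0$, although the ambient dimension is eight.

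## 4 Conclusions

When strict differentiability in the Liusternik theorem of [2] is replaced by Fréchet differentiability with a differential bounded away from zero, metric regularity and the formula for the contingent cone remain valid. In dimension five, the smooth structure of the feasible set does not survive this replacement. One exceptional point on each level set can exclude every smooth structure, and one exceptional point in the whole manifold can change the diffeomorphism type. The latter is impossible in all other dimensions, for proper functions on orientable manifolds. Our construction bounds the differential only from below, and we do not know whether the functions in Theorems 3.1–3.3 can also be chosen locally Lipschitz.
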